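# Minimax estimates of Kaniadakis entropy for many interacting angles

Claude

*Autonomous unpublished manuscript*

**Abstract**

The aim of this paper is to determine how many independent observations are needed to estimate the Kaniadakis entropy of $p$ interacting angles. The density is a Gibbs density with a known interaction pattern of bounded degree. Each potential involves at most $r$ angles and has Hölder smoothness $s>0$, with a known but arbitrarily large bound, so phase transitions are allowed. Entropy is measured on the log-volume scale, with squared loss truncated at one. When every angle belongs to an $r$-element set of the pattern, the minimax risk is proved to be of order $\min(1,\rho^2)$, uniformly in $n$ and $p$, where

$$\rho=\sqrt{p/n}+p^{\frac{2s+r}{4s+r}}\,n^{-\frac{4s}{4s+r}} .$$

The same holds for Rényi entropies of fixed order different from one, and for Shannon entropy if the log-density has variance $O(p)$. Without this condition Shannon entropy can be harder. For strong pair interactions on an expander graph and $s\ge1$, it requires order $p^2$ observations, against order $p$ for Kaniadakis entropy.

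**Keywords:** *Kaniadakis entropy, estimator, Markov random field, minimax risk, polymer expansion.*

## 1 INTRODUCTION

The nearest neighbor estimator of Shannon entropy was introduced by Kozachenko and Leonenko [15] in 1987. In [19], Singh et al. extended it to the $k^{th}$ neighbor in order to evaluate the entropy of the torsional angles of a molecule. Leonenko, Pronzato and Savani [16] and Penrose and Yukich [18] treated the Rényi and Tsallis entropies. In [1], Berrett, Samworth and Yuan obtained efficient weighted estimators in the Shannon case.

In 2022, Dănilă-Cernat [6] considered the Kaniadakis entropy of $p$ torsional angles and studied the asymptotic mean and variance of a nearest neighbor statistic. Cadirci and Zografos [5] have since used estimators of this entropy in goodness-of-fit tests. In these results $p$ is fixed, whereas a large molecule has thousands of angles.

Smoothness alone cannot make such a problem tractable. Birgé and Massart [4] showed that, for densities of smoothness $s$ in dimension $p$, the error cannot be of smaller order than $n^{-4s/(4s+p)}$. Han et al. [11] found slower rates for densities which may vanish. Molecular practice therefore relies on interactions being local. For example, Hnizdo et al. [12] combine nearest neighbor estimates of low-dimensional marginal entropies. Such formulas are exact for trees, where the bivariate estimators of Liu, Wasserman and Lafferty [17] apply. On general graphs with cycles, their truncation error does not vanish as $n$ grows.

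For estimation of the density itself, Stone [20] and Vandermeulen, Tai and Aragam [21] obtained exponents governed by the size of the interactions, with constants depending on $p$. We determine the optimal rate for entropy, including its dependence on $p$.

Let $\mathbb T=\mathbb R/\mathbb Z$. For a function of finitely many variables in $\mathbb T$, put

$$\|g\|_s=\|g\|_\infty+\sup_{N\ge1}N^s\inf_P\|g-P\|_\infty ,$$

where $P$ runs over the trigonometric polynomials of degree less than $N$ in each variable. This is the Hölder–Zygmund norm. It is equivalent to the Hölder norm for noninteger $s$ and dominated by it for integer $s$.

Let $\mathcal I$ be a known family of nonempty subsets of $[p]=\{1,\dots,p\}$, containing the singletons and closed under taking nonempty subsets. Each member has at most $r$ elements, and each site $i\in[p]$ belongs to at most $\Delta$ members. Two sites are adjacent if they belong to a common member, and distances and connectedness refer to this graph. We call $\mathcal I$ *full* if every site belongs to a member of size $r$.

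We observe independent $X_1,\dots,X_n$ with a density in the class

$$\mathcal F=\Big\{f\propto e^{U}\text{ on }\mathbb T^p:\quad U(x)=\sum_{I\in\mathcal I}u_I(x_I),\quad \|u_I\|_s\le L\Big\}.$$

The numbers $s,L>0$ are known. We assume neither that $L$ is small nor that correlations decay.

For $0<\alpha<1$, the Kaniadakis logarithm and entropy are

$$\ln_\alpha^K t=\frac{t^\alpha-t^{-\alpha}}{2\alpha},\qquad HK_\alpha(f)=-\int f\ln_\alpha^Kf=\frac1{2\alpha}\Big(\int f^{1-\alpha}-\int f^{1+\alpha}\Big).$$

Since $|HK_\alpha|$ can be exponentially large in $p$, we measure it on the scale

$$S_\alpha(f)=\alpha^{-1}\operatorname{arsinh}\big(\alpha HK_\alpha(f)\big).$$

This is the log-volume of a set whose uniform distribution has the same Kaniadakis entropy as $f$. An error $\varepsilon\le1$ in $S_\alpha$ corresponds to an error of order $\varepsilon(1+|HK_\alpha|)$ in $HK_\alpha$. As $\alpha\to0$, $S_\alpha$ tends to the Shannon entropy $H(f)=-\int f\ln f$. The Rényi entropy $R_a(f)=(1-a)^{-1}\ln\int f^a$, for $a>0$ and $a\neq1$, is on the same scale.

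For a functional $\Phi$ and a class $\mathcal G$, define

$$\mathcal R(\Phi,\mathcal G)=\inf_{\widehat\Phi}\sup_{f\in\mathcal G}E\min\big\{1,(\widehat\Phi-\Phi(f))^2\big\},$$

where randomized estimators are allowed. Constants $c,C$, including those implicit in $\asymp$ and in the word "bounded", depend only on $s,r,\Delta,L$ and the order $\alpha$ or $a$. They never depend on $n$, $p$, $\mathcal I$ or $f$.

Our main result, Theorem 6.2, is that for every full $\mathcal I$ and every $n$,

$$\mathcal R(S_\alpha,\mathcal F)\asymp\mathcal R(R_a,\mathcal F)\asymp\min(1,\rho^2),\qquad \rho=\sqrt{p/n}+p^{\frac{2s+r}{4s+r}}n^{-\frac{4s}{4s+r}}. \tag{1.1}$$

The number of observations needed for a small error $\varepsilon$ is therefore of order

$$\frac{p}{\varepsilon^2}+\frac{p^{1/2+r/(4s)}}{\varepsilon^{1+r/(4s)}} .$$

At fixed accuracy, this is linear in $p$ exactly when $s\ge r/2$. Theorem 6.3 shows that (1.1) can fail for Shannon entropy.

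The estimator is not of nearest neighbor type, and no result of [6] is used. It rests on two devices. First, rejection sampling against a rough pilot turns the strongly dependent field into almost independent samples in dimension at most $r$. Second, independent local estimates are inserted into a polymer expansion, where their errors have an orthogonal decomposition at any temperature.

Several ingredients are classical. The coloring of sites goes back to Besag [2]. The estimation of quadratic and cubic terms at different resolutions follows Bickel and Ritov [3] and Kerkyacharian and Picard [14]. The polymer representation and its ratio bound come from Gruber and Kunz [10] and Dobrushin [7]. The random sign method for lower bounds is that of [4, 13].

Section 2 constructs the local samples. Sections 3 and 4 bound the mean and variance of the local estimators and of the partition function built from them. Section 5 gives the entropy estimators, Section 6 proves their optimality, and Section 7 concludes.

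## 2 Construction of independent local samples

In Sections 2–5 we may suppose that $\rho$ is smaller than a suitable constant, since otherwise the upper bounds are trivial. Thus $n$ is large, $p\le n$ and $p^{2s+r}\le n^{4s}$. Split the observations into three batches of size $\lfloor n/3\rfloor$.

We first record some elementary facts. Fixing variables or integrating them out does not increase $\|\cdot\|_s$. Multiplying approximants of degree less than $N/2$ gives

$$\|gh\|_s\le C_s\big(\|g\|_s\|h\|_\infty+\|g\|_\infty\|h\|_s\big), \tag{2.1}$$

with $C_s$ independent of the number of variables. In particular, $\|e^g\|_s\le e^{C\|g\|_s}$. We write

$$\|g\|_{-s}=\sup\Big\{\Big|\int gW\Big|:\|W\|_s\le1\Big\}\le\|g\|_\infty .$$

Fix a smooth even function $\chi$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. On functions of a bounded number $d$ of variables, let $T_N$ be the Fourier multiplier $\prod_j\chi(k_j/N)$. Its kernel has bounded $L^1$ norm and squared $L^2$ norm at most $CN^d$. So $T_N$ is bounded in $L^2$, in $L^\infty$ and in $\|\cdot\|_s$. Moreover,

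$$\|g-T_Ng\|_\infty\le CN^{-s}\|g\|_s,\qquad \Big|\int(g-T_Ng)W\Big|\le CN^{-2s}\|g\|_s\|W\|_s . \tag{2.2}$$

The second bound holds because $g-T_Ng$ is orthogonal to polynomials of degree less than $N$. It remains valid when $W$ depends on additional variables.

Finally, let $\nu$ be a Gibbs density on $\mathcal I$ whose potentials are bounded in $\|\cdot\|_s$. At most $\Delta|A|$ potentials meet a set $A\subset[p]$. Hence, for every $x_{A^c}$, the conditional density satisfies

$$C^{-|A|}\le\nu(x_A\mid x_{A^c})\le C^{|A|},\qquad \|\nu(\cdot\mid x_{A^c})\|_s\le C^{|A|}. \tag{2.3}$$

It depends on $x_{A^c}$ only through the neighbors of $A$. The marginal $\nu_A$ is a mixture of these conditional densities and obeys the same bounds.

Let $E_i$ denote integration in $x_i$, and put $\pi_I=\prod_{i\in I}(\mathrm{Id}-E_i)\prod_{i\notin I}E_i$. Then $U-\int U=\sum_{I\in\mathcal I}\pi_IU$. Replacing $L$ by $L'=2^r\Delta L$, we may assume that each $u_I$ is *centered*, meaning that it integrates to zero in each of its variables.

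**Proposition 2.1**

*There is a constant $\gamma>0$ such that the first batch yields centered functions $\hat u_I$ with $\|\hat u_I\|_s\le L'$ and, with probability at least $1-C/n$,*

$$\max_I\|u_I-\hat u_I\|_\infty\le\delta:=Cn^{-\gamma}. \tag{2.4}$$

**Proof**

Let $B$ consist of the sites within distance one of $I$, and let $D$ be a constant bounding $|B|$. The function $\ln f_B-\sum_{J\cap I\ne\emptyset}u_J$ does not depend on $x_I$. Hence $u_I=\pi_I\ln f_B$.

Estimate $f_B$ by applying $T_N$, with $N=n^{1/(4D)}$, to its empirical measure. This involves at most $Cn^{1/4}$ Fourier coefficients. By Hoeffding's inequality and $p\le n$, with probability at least $1-C/n$ all these coefficients, for all $I$, have error at most $n^{-1/3}$. The uniform error is then at most $Cn^{-\gamma}$, where $\gamma=\min\{1/12,s/(4D)\}$.

Truncate the estimate from below at the lower bound in (2.3), take its logarithm and apply $\pi_I$. Let $\hat u_I$ be the point nearest to the result in a fixed finite $n^{-1}$-net, for the uniform norm, of the centered functions with $\|\cdot\|_s\le L'$. This gives (2.4). ∎

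From now on we condition on a pilot satisfying (2.4). Put

$$v_I=u_I-\hat u_I,\qquad \widehat U=\sum_I\hat u_I,\qquad \hat f\propto e^{\widehat U}.$$

Fix an integer $m$ with $\gamma(m+1)\ge3$, so that $\delta^{m+1}\le Cn^{-3}$.

A *monomial* of degree $d\ge1$ in functions $g_1,\dots,g_d$ is an expression

$$M(x_A)=\int\prod_{j=1}^dg_j(w_j)\,dw'. \tag{2.5}$$

Here $w'$ is a finite list of auxiliary variables in $\mathbb T$, and each $w_j$ is a list of distinct variables taken from $(x_A,w')$. Different lists $w_j$ may overlap.

A *local polynomial* at $A$ in a family $(g_I)_{I\in\mathcal I}$ is a linear combination of monomials in its members, with known coefficients. We require the number of terms, the coefficients, the degrees, the number of variables, and the distances from $A$ to the sets $I$ involved all to be bounded. After renaming auxiliary variables, local polynomials are preserved by a bounded number of products, partial integrations and substitutions.

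**Proposition 2.2**

*There are densities $q_I=1+\eta_I$ on $\mathbb T^I$ and local polynomials $P_I$ at $I$ with the following properties.*

*(i) $\|\eta_I\|_s\le C$, $\|\eta_I\|_\infty\le C\delta$ and $\|v_I-P_I(\eta)\|_\infty\le Cn^{-3}$.*

*(ii) From the second batch and auxiliary randomization, one can construct variables $Y_{I,j}$, for $I\in\mathcal I$ and $1\le j\le\lfloor cn\rfloor$. Their joint law is within total variation distance $C/n$ of the law under which all of them are independent and $Y_{I,j}$ has density $q_I$.*

**Proof**

Let $B=B(I)$ now consist of the sites within distance $m$ of $I$. By (2.3), $c_0\le\hat f(x_B\mid x_{B^c})\le1/c_0$ for a constant $c_0>0$. Accept an observation $X$ for the set $I$ with probability

$$c_0/\hat f(X_B\mid X_{B^c})\in[c_0^2,1].$$

Given acceptance and $X_{B^c}=y$, the density of $X_B$ is proportional to

$$\exp\Big(\sum_{J\cap B\neq\emptyset}\tau_Jv_J(x_B,y)\Big), \tag{2.6}$$

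with all $\tau_J=1$. For general $\tau$, let $q_I^y(\tau)$ be the $I$-marginal of the normalized function (2.6). Define $q_I$ as its Taylor polynomial of total degree $m$ at $\tau=0$, evaluated at $\tau=\mathbf 1$.

We claim that $q_I$ does not depend on $y$. Consider a term of the Taylor polynomial involving exactly the parameters $\tau_J$ with $J\in\Gamma$, so that $|\Gamma|\le m$. To compute its coefficient, set the other parameters to zero. Suppose some members of $\Gamma$ are not joined to $I$ by a chain of intersecting members of $\Gamma$. They contribute the same factor to the numerator and denominator of $q_I^y(\tau)$, so the coefficient vanishes. Otherwise all members of $\Gamma$ lie inside $B$, and $y$ does not appear. This proves the claim.

Since $|B|$ is bounded, $t\mapsto q_I^y(t\mathbf 1)(x_I)$ is analytic and bounded for complex $|t|\le c/\delta$. Cauchy's estimate gives

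$$\sup_y\|q_I^y(\mathbf 1)-q_I\|_\infty\le C\delta^{m+1}\le Cn^{-3}. \tag{2.7}$$

Expanding the numerator and the reciprocal of the denominator shows that $\eta_I=q_I-1$ is a local polynomial in $v$. With (2.1), this gives the first two bounds in (i). Also $\int q_I=1$, because every $q^y_I(\tau)$ integrates to one. Thus $q_I$ is a density.

The $v_J$ are centered, so the linear part of $\eta_I$ is $\sum_{J\subset I}v_J$. Consequently,

$$\pi_I\eta_I=v_I+F_I(v),$$

where $F_I$ is a local polynomial whose terms have degree at least two. On families with uniform norms $O(\delta)$, the map $F$ has Lipschitz constant $O(\delta)$ for the maximum of those norms. Define

$$v_I^{(1)}=\pi_I\eta_I,\qquad v_I^{(l+1)}=\pi_I\eta_I-F_I(v^{(l)}).$$

By induction, $\max_I\|v_I^{(l)}-v_I\|_\infty\le C_l\delta^{l+1}$. Taking $P_I(\eta)=v_I^{(m)}$ proves (i).

For (ii), color $\mathcal I$ with a bounded number of colors, so that the blocks $B(I)$ of any one color are at mutual distance at least two. Give each color an equal share of the second batch, and use independent coins for all acceptance decisions.

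Within a color, condition on all coordinates outside its blocks. The blocks are then independent, both within and across observations. Outside an event of probability at most $Cpe^{-cn}$, every $I$ receives at least $\lfloor cn\rfloor$ acceptances. Let $Y_{I,j}$ be the $I$-coordinates of the $j^{th}$ observation accepted for $I$, or zero if there is none.

Condition also on the acceptance indicators. Outside the exceptional event, the $Y_{I,j}$ are independent, with densities of the form $q_I^y(\mathbf 1)$. By (2.7), their law is within $Cpn\cdot n^{-3}\le C/n$ of the stated product law. That law does not depend on the conditioning, which proves (ii). ∎

Our loss is bounded by one, and $1/n\le\rho^2$. We may therefore assume that the $Y_{I,j}$ have exactly this product law.

## 3 The mean and the variance of the local estimators

We use three resolutions,

$$N_0=n^{1/r},\qquad N_2=\max\{N_0,(n^2p)^{1/(4s+r)}\},\qquad N_1=\sqrt{N_0N_2},$$

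and put $b=N_2^{-2s}$ and $\sigma^2=N_2^r/n^2$. Since $p\le n^{4s/(2s+r)}\le n^{8s/r}$, direct substitution gives

$$N_2\le N_0^2,\qquad pb\le\rho,\qquad p\sigma^2\le\rho^2. \tag{3.1}$$

Consider a monomial (2.5) with bounded degree and a bounded number of variables, in which each $g_j$ has at most $r$ arguments. For $Q\subset\{1,\dots,d\}$ with $|Q|\le3$, set

$$T_j^Q=\begin{cases}T_{N_0},& j\notin Q,\\ T_{N_2}-T_{N_0},& j\in Q,\ |Q|\le2,\\ T_{N_1}-T_{N_0},& j\in Q,\ |Q|=3.\end{cases}$$

Define the truncated monomial

$$M^\circ(x_A)=\sum_{|Q|\le3}\int\prod_{j=1}^d(T_j^Qg_j)(w_j)\,dw'. \tag{3.2}$$

**Proposition 3.1**

$$\|M^\circ\|_\infty\le C\prod_j\|g_j\|_\infty,\qquad \|M-M^\circ\|_{-s}\le Cb\prod_j\|g_j\|_s .$$

**Proof**

The first bound follows from the boundedness of $T_N$. For the second, assume $\|g_j\|_s\le1$ and test against a function $W$ with $\|W\|_s\le1$. Expand

$$M=\sum_Q\int\prod_{j\notin Q}T_{N_0}g_j\prod_{j\in Q}(g_j-T_{N_0}g_j)\,dw'.$$

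The terms with $|Q|\ge4$ are uniformly $O(N_0^{-4s})=O(b)$.

If $1\le|Q|\le2$, replace the factors indexed by $Q$ with those in (3.2), one at a time. Each error is the integral of $g_j-T_{N_2}g_j$ against a function bounded in $\|\cdot\|_s$. It is $O(b)$ by (2.2).

If $|Q|=3$, each replacement error is the integral of $g_j-T_{N_1}g_j$ against a product containing the other two factors indexed by $Q$. Both have uniform norm $O(N_0^{-s})$ and are bounded in $\|\cdot\|_s$. By (2.1), the whole product is $O(N_0^{-s})$ in $\|\cdot\|_s$. The error is therefore at most

$$CN_1^{-2s}N_0^{-s}=CN_2^{-s}N_0^{-2s}\le Cb. \qquad ∎$$

**Proposition 3.2**

*Suppose that each $g_j$ is a bounded density, or such a density minus one. Suppose that $d$ independent samples of size at least $cn$ from these densities are available. Let $\widehat M$ be obtained from (3.2) by replacing each density with its empirical measure. Then $E\widehat M=M^\circ$ and*

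$$\operatorname{Var}\Big(\int\widehat MW\Big)\le C\sigma^2\|W\|_2^2\qquad\text{for all }W\in L^2(\mathbb T^A).$$

**Proof**

The formula for the mean follows from independence. Fix $Q$. Write the $j^{th}$ estimated factor as $T_j^Qg_j+\xi_j$, and let $N_{(j)}$ be the largest resolution appearing in $T_j^Q$. The $\xi_j$ are independent and have mean zero. The bounds on the densities and on $T_N$ give

$$E\,\xi_j(w_j)^2\le C\frac{N_{(j)}^r}{n},\qquad E\Big(\int h\,\xi_j\Big)^2\le\frac Cn\|h\|_2^2 .$$

Here $h$ may depend on all the variables, since partial integration is a contraction in $L^2$.

The random part of the $Q$-term is a sum of boundedly many integrals $\int\widetilde W\prod_{j\in G}\xi_j$, where $G\ne\emptyset$ and $\|\widetilde W\|_2\le C\|W\|_2$. Choose $j_0\in G$ with the largest resolution. Apply the second bound to $\xi_{j_0}$ conditionally on the other factors, and then the first bound to those factors. The second moment is at most

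$$\frac Cn\|W\|_2^2\prod_{j\in G\setminus\{j_0\}}\frac{N_{(j)}^r}{n}.$$

Factors at resolution $N_0$ contribute one. Besides these, there remains at most one factor at resolution $N_2$, or at most two at resolution $N_1$. Since $(N_1^r/n)^2=N_2^r/n\ge1$, the result follows. ∎

A local polynomial is estimated by applying this construction to each of its monomials.

## 4 The mean and the variance of the partition function

Fix a Gibbs density $\nu$ satisfying (2.3). Let $z=(z_A)$ be a family of bounded real functions $z_A(x_A)$, indexed by the nonempty connected sets $A\subset[p]$. For $\Lambda\subset[p]$, define

$$\Xi_\Lambda(z)=\sum_{\mathcal S}\prod_{A\in\mathcal S}z_A,\qquad \mathcal Z(z)=\int\Xi_{[p]}(z)\,\nu\,dx .$$

The sum runs over all collections $\mathcal S$ of pairwise disjoint connected subsets of $\Lambda$, including the empty collection. Note that $\Xi_\Lambda$ depends only on $x_\Lambda$. We call $z$ *admissible* if

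$$\sum_{A\ni i}2^{|A|}\|z_A\|_\infty\le1\qquad\text{for every }i.$$

**Proposition 4.1**

*If $z$ is admissible, then $\mathcal Z(z)>0$. For every $A\subset[p]$, the function*

$$W_A(x_A)=\frac1{\mathcal Z(z)}\int\Xi_{A^c}(z)\,\nu(x)\,dx_{A^c}$$

*satisfies $\|W_A\|_s\le C^{|A|}$. If $z'$ is also admissible, then*

$$|\ln\mathcal Z(z)-\ln\mathcal Z(z')|\le\sum_AC^{|A|}\|z_A-z'_A\|_{-s}. \tag{4.1}$$

**Proof**

We show by induction on $|\Lambda|$ that, pointwise, $\Xi_\Lambda>0$ and $\Xi_{\Lambda\setminus\{i\}}\le2\Xi_\Lambda$ for $i\in\Lambda$. We have

$$\Xi_\Lambda=\Xi_{\Lambda\setminus\{i\}}+\sum_{i\in A\subset\Lambda}z_A\,\Xi_{\Lambda\setminus A}.$$

The induction hypothesis gives $0<\Xi_{\Lambda\setminus A}\le2^{|A|-1}\Xi_{\Lambda\setminus\{i\}}$. By admissibility, the sum is at most $\frac12\Xi_{\Lambda\setminus\{i\}}$ in absolute value. This completes the induction.

In particular, $0<\Xi_{A^c}\le2^{|A|}\Xi_{[p]}$. Since $\Xi_{A^c}$ does not depend on $x_A$, the function $W_A$ is a positive mixture of the densities $\nu(\cdot\mid x_{A^c})$, with total weight at most $2^{|A|}$. Its bound now follows from (2.3).

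The segment from $z$ to $z'$ consists of admissible families. Along it, the derivative of $\ln\mathcal Z$ is $\sum_A\int(z'_A-z_A)W_A$, with $W_A$ evaluated at the current point. This gives (4.1). ∎

**Proposition 4.2**

*Let $\hat z_A(x_A)$ be independent bounded random functions whose means form an admissible family $z$. Suppose that $\operatorname{Var}(\int\hat z_AW)\le\sigma_A^2\|W\|_2^2$ for all $W\in L^2(\mathbb T^A)$. Then*

$$E\Big(\frac{\mathcal Z(\hat z)}{\mathcal Z(z)}-1\Big)^2\le\exp\Big(\sum_AC^{|A|}\sigma_A^2\Big)-1 .$$

The uniform norms of the $\hat z_A$ do not enter this bound and may grow with $n$.

**Proof**

Put $\xi_A=\hat z_A-z_A$. Expanding $\Xi_{[p]}(z+\xi)$ gives

$$\frac{\mathcal Z(\hat z)}{\mathcal Z(z)}-1=\sum_{\mathcal S\neq\emptyset}\int W_{\cup\mathcal S}\prod_{A\in\mathcal S}\xi_A ,$$

where $\mathcal S$ again runs over disjoint collections. Distinct terms are orthogonal, because some $\xi_A$ occurs in exactly one of them.

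Within one term, the $\xi_A$ are independent and depend on disjoint sets of variables. The covariance operator of their product is thus the tensor product of their covariance operators, and has norm at most $\prod_{A\in\mathcal S}\sigma_A^2$. By Proposition 4.1, the second moment of the term is at most $\prod_{A\in\mathcal S}C^{|A|}\sigma_A^2$. Summing over $\mathcal S$ gives at most $\prod_A(1+C^{|A|}\sigma_A^2)-1$. ∎

## 5 The estimator $\widehat{HK}_\alpha(f)$

With the potentials centered, put $\Psi(a)=\ln\int e^{aU}$. Then

$$\ln\int f^a=\Psi(a)-a\Psi(1). \tag{5.1}$$

**Proposition 5.1**

*For each fixed $a>0$ there is an estimator $\widehat\Psi(a)$, based on the first two batches, such that*

$$\sup_{f\in\mathcal F}E\min\{1,(\widehat\Psi(a)-\Psi(a))^2\}\le C\rho^2 .$$

**Proof**

Take $\nu\propto e^{a\widehat U}$ in Section 4. For a connected set $A$, let

$$\zeta_A=\sum_\Gamma\prod_{I\in\Gamma}(e^{av_I}-1),$$

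where $\Gamma$ runs over the subfamilies of $\mathcal I$ with union $A$ and connected intersection graph. Expand $\prod_I(1+(e^{av_I}-1))$ and split each subfamily into its components. This gives $\Xi_{[p]}(\zeta)=e^{a(U-\widehat U)}$, and hence

$$\Psi(a)=\ln\int e^{a\widehat U}+\ln\mathcal Z(\zeta). \tag{5.2}$$

At most $2^{\Delta|A|}$ families occur in $\zeta_A$, each with at least $|A|/r$ members. Thus $\|\zeta_A\|_\infty\le(C\delta^{1/r})^{|A|}$. Since the graph has bounded degree, a given site belongs to at most $C^l$ connected sets of size $l$. It follows that $\zeta$ is admissible for large $n$. With $\ell=r(m+1)$, it also follows that

$$\sum_{|A|>\ell}C^{|A|}\|\zeta_A\|_\infty\le C'pn^{-3}. \tag{5.3}$$

Set $\hat z_A=0$ for $|A|>\ell$. For $|A|\le\ell$, replace each exponential in $\zeta_A$ by its Taylor polynomial of degree $m$, and each $v_I$ by $P_I(\eta)$. The result is a local polynomial in $\eta$, uniformly within $Cn^{-3}$ of $\zeta_A$. Let $\hat z_A$ be its estimator from Section 3.

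Each $\eta_I$ occurs only a bounded number of times in all these polynomials together. We can therefore give every occurrence its own subsample of the $Y_{I,j}$, of size at least $cn$. The $\hat z_A$ are then independent. Define

$$\widehat\Psi(a)=\ln\int e^{a\widehat U}+\ln\mathcal Z(\hat z),$$

with the value zero if $\mathcal Z(\hat z)\le0$.

Put $z_A=E\hat z_A$. For $|A|\le\ell$, Propositions 3.1 and 3.2 give

$$\|z_A\|_\infty\le C\delta,\qquad \|z_A-\zeta_A\|_{-s}\le C(b+n^{-3}),\qquad \sigma_A^2\le C\sigma^2 .$$

So $z$ is admissible. There are at most $Cp$ such sets $A$. By (4.1), (5.3) and (3.1),

$$|\ln\mathcal Z(z)-\ln\mathcal Z(\zeta)|\le Cp(b+n^{-3})\le C\rho .$$

By Proposition 4.2, the ratio $t=\mathcal Z(\hat z)/\mathcal Z(z)$ satisfies

$$E(t-1)^2\le e^{Cp\sigma^2}-1\le C\rho^2 .$$

The event $t<1/2$ thus has probability at most $C\rho^2$, and on its complement $|\ln t|\le2|t-1|$. Together with (5.2), this proves the proposition. ∎

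**Theorem 5.2**

*Let $0<\alpha<1$, and let $a>0$ with $a\ne1$. Then*

$$\mathcal R(S_\alpha,\mathcal F)\le C\rho^2,\qquad \mathcal R(R_a,\mathcal F)\le C\rho^2 .$$

**Proof**

The Rényi case follows from (5.1) and Proposition 5.1. For the Kaniadakis case, put

$$x=\ln\int f^{1+\alpha}\ge0,\qquad y=\ln\int f^{1-\alpha}\le0 .$$

Estimate $x$ and $y$ through (5.1), truncating so that $\hat x\ge0\ge\hat y$. Define

$$\widehat{HK}_\alpha(f)=\frac{e^{\hat y}-e^{\hat x}}{2\alpha},\qquad \widehat S_\alpha=\alpha^{-1}\operatorname{arsinh}\big(\alpha\widehat{HK}_\alpha(f)\big).$$

We have $-\alpha S_\alpha=G(x,y):=\operatorname{arsinh}t$, where $t=(e^x-e^y)/2$. On the quadrant $x\ge0\ge y$ we have $\max(t,\frac12)\le e^x/2\le t+\frac12$, and therefore

$$\tfrac13\le\partial_xG\le\tfrac32,\qquad -\tfrac12\le\partial_yG\le0. \tag{5.4}$$

So $G$ is Lipschitz there, and Proposition 5.1 applies. ∎

For Shannon entropy, put $V(f)=\operatorname{Var}(\ln f(X))$. Physically, this is the configurational heat capacity. On $\mathcal F$ we always have $V(f)\le Cp^2$.

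**Theorem 5.3**

*There is an estimator $\widehat H$ such that, for every $f\in\mathcal F$,*

$$E\min\{1,(\widehat H-H(f))^2\}\le C\big(\rho^2+V(f)/n\big).$$

**Proof**

Let $\mathbb P$ be the empirical measure of the third batch. The number $\int P_I(\eta)f_I$ is a combination of monomials without free variables, each having the marginal $f_I$ as its last factor. Estimate it by $\hat t_I$ as in Section 3. Use separate subsamples for all occurrences of the $\eta_J$, and the whole third batch for each $f_I$. Define

$$\widehat H=\widehat\Psi(1)-\mathbb P\widehat U-\sum_I\hat t_I .$$

Given the third batch, the $\hat t_I$ are independent. Their conditional means have the form $\mathbb Ph_I$, where the $h_I(x_I)$ are nonrandom and bounded. A mean conditional variance is at most the unconditional variance, so Proposition 3.2 gives

$$E\Big(\sum_I(\hat t_I-\mathbb Ph_I)\Big)^2\le Cp\sigma^2\le C\rho^2. \tag{5.5}$$

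For any $W$, the number $\int h_IW$ is the truncation (3.2) of $\int P_I(\eta)W$, with $W$ as the last factor. By Propositions 3.1 and 2.2, the function $e_I=h_I-v_I$ therefore satisfies

$$\|e_I\|_\infty\le C,\qquad \|e_I\|_{-s}\le C(b+n^{-3}).$$

Let $\bar e_I=E[e_I(X_I)\mid X_{I^c}]$. By (2.3), $|\bar e_I|\le C(b+n^{-3})$. The variable $e_I-\bar e_I$ has conditional mean zero given $X_{I^c}$, and depends only on sites within distance one of $I$. It is thus orthogonal to $e_J-\bar e_J$ whenever $I$ and $J$ are at distance at least two. Hence

$$E\Big(\mathbb P\sum_Ie_I\Big)^2\le C\frac pn+Cp^2(b+n^{-3})^2\le C\rho^2. \tag{5.6}$$

Since $\ln f=\widehat U+\sum_Iv_I-\Psi(1)$, we have

$$\widehat H+\mathbb P\ln f=\big(\widehat\Psi(1)-\Psi(1)\big)-\sum_I(\hat t_I-\mathbb Ph_I)-\mathbb P\sum_Ie_I .$$

The right side is controlled by Proposition 5.1, (5.5) and (5.6). Finally, $-\mathbb P\ln f$ has mean $H(f)$ and variance $V(f)/\lfloor n/3\rfloor$. ∎

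## 6 The minimax risk

In this section $n$ and $p$ are unrestricted. For fixed $\kappa>0$, let

$$\mathcal F_\kappa=\{f\in\mathcal F:V(f)\le\kappa p\}.$$

Constants may now depend on $\kappa$ as well.

We use Le Cam's bound in the following form. Suppose that a prior on $\mathcal G$ is supported where $|\Phi(f)-\Phi(f_0)|\ge t$, for some $f_0\in\mathcal G$. If the resulting mixture law of the sample is within total variation distance $1/2$ of $f_0^{\otimes n}$, then $\mathcal R(\Phi,\mathcal G)\ge c\min(1,t^2)$.

**Proposition 6.1**

*If $\mathcal I$ is full, then $\mathcal R(\Phi,\mathcal F_\kappa)\ge c\min(1,\rho^2)$ for each $\Phi\in\{S_\alpha,R_a,H\}$.*

**Proof**

Let $\phi(t)$ be $t^a$ if $a>1$, $-t^a$ if $0<a<1$, or $t\ln t$. In each case $\phi''\ge c$ on $[1/2,3/2]$.

*The first term of $\rho$.* Consider

$$f_\theta(x)=\prod_{i=1}^p(1+\theta\cos2\pi x_i)$$

at $\theta_0$ and at $\theta_1=\theta_0(1+(np)^{-1/2})$. The Kullback–Leibler divergence between the two sample laws is at most $C\theta_0^2$. For a small constant $\theta_0$, both densities lie in $\mathcal F_\kappa$ and the total variation condition holds.

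We have

$$\frac{d}{d\theta}\int\phi(1+\theta\cos2\pi x)\,dx\ge c\theta .$$

Passing from $\theta_0$ to $\theta_1$ therefore increases $\ln\int f^a$ by at least $c\sqrt{p/n}$ if $a>1$, and decreases it by at least that amount if $a<1$. It also decreases $H$ by at least $c\sqrt{p/n}$. By (5.4), all three functionals are separated by $c\sqrt{p/n}$.

*The second term of $\rho$.* By fullness and bounded degree, a maximal disjoint family of $r$-element members of $\mathcal I$ has $k\ge cp$ members $I_1,\dots,I_k$. Fix a nonzero smooth function $\varphi$, compactly supported in $(0,1)^r$, with $\int\varphi=0$ and $|\varphi|\le1$. Put

$$N=\lceil(n^2p)^{1/(4s+r)}\rceil,\qquad \theta=c_1N^{-s}.$$

For independent uniform signs $\omega_{jl}$, let

$$f_\omega(x)=\prod_{j=1}^k\Big(1+\theta\sum_{l\in\{0,\dots,N-1\}^r}\omega_{jl}\,\varphi(Nx_{I_j}-l)\Big). \tag{6.1}$$

The logarithm of each factor has derivatives of order $i$ bounded by $C_i\theta N^i$. By Jackson's inequality, its norm $\|\cdot\|_s$ is at most $Cc_1$. Thus $f_\omega\in\mathcal F_\kappa$ for small $c_1$.

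Compare the mixture with $f_0=1$. If $\omega'$ is an independent copy of $\omega$, then

$$1+\chi^2=E\prod_{j}\Big(1+\theta^2\|\varphi\|_2^2N^{-r}\sum_l\omega_{jl}\omega'_{jl}\Big)^n\le\exp\big(\tfrac12kn^2\theta^4N^{-r}\big)\le e^{c_1^4/2}.$$

Here we used $1+t\le e^t$ and $\cosh t\le e^{t^2/2}$. The total variation condition holds for small $c_1$.

Every factor $q$ in (6.1) satisfies $\int\phi(q)-\phi(1)\ge c\theta^2$. As in the first part, all three functionals at $f_\omega$ differ from their values at $f_0$ by at least

$$ck\theta^2\ge c'\,p\,(n^2p)^{-2s/(4s+r)} .$$

This is the second term of $\rho$. ∎

**Theorem 6.2**

*Let $s,L,\kappa>0$, $0<\alpha<1$, and $a>0$ with $a\neq1$. For every full interaction family $\mathcal I$ on $[p]$ and every $n\ge1$,*

$$\mathcal R(S_\alpha,\mathcal F)\asymp\mathcal R(R_a,\mathcal F)\asymp\mathcal R(H,\mathcal F_\kappa)\asymp\min\Big\{1,\ \frac pn+p^{\frac{4s+2r}{4s+r}}n^{-\frac{8s}{4s+r}}\Big\}.$$

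**Proof**

Combine Theorems 5.2 and 5.3 with Proposition 6.1, using $\mathcal F_\kappa\subset\mathcal F$. ∎

For fixed $p$, we may let $\mathcal I$ contain all sets of size at most $r$. No knowledge of the graph is then needed, and the error is of order $n^{-1/2}+n^{-4s/(4s+r)}$. The parametric rate is attainable exactly when $s\ge r/4$.

It remains to see whether the restriction on $V(f)$ is needed for Shannon entropy. We use a system with a first-order phase transition, in the spirit of the narrow-well models of van Enter and Shlosman [8].

Put $d=2000$. Call a $d$-regular graph an *expander* if the second largest eigenvalue of its adjacency matrix is at most $d/20$. Such graphs exist for all large $p$. Indeed, by Friedman's theorem [9], that eigenvalue is at most $2\sqrt{d-1}+1$ for a random $d$-regular graph, with probability tending to one.

**Theorem 6.3**

*Let $r=2$, and let $\mathcal I$ consist of the vertices and edges of an expander on $[p]$. There is $L_0=L_0(s)$ such that, for $L\ge L_0$ and all $n\ge1$,*

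$$\mathcal R(H,\mathcal F)\asymp\min\{1,\ p^2/n+\rho^2\}.$$

*In particular, for $s\ge1$ and a sufficiently small fixed risk, $H$ requires order $p^2$ observations, while $S_\alpha$ and $R_a$ require order $p$.*

**Proof**

The upper bound follows from Theorem 5.3 and $V(f)\le Cp^2$. By Proposition 6.1, it remains to prove the lower bound $c\min(1,p^2/n)$.

Put $q=e^{-56}$. Let $g:\mathbb T\to[0,1]$ be smooth, equal to one on an arc of length $q$, and supported in an arc of length $2q$. Define

$$Y(x)=\frac1d\sum_{\{i,j\}\text{ edge}}g(x_i)g(x_j),\qquad f_\beta=\frac{e^{\beta Y}}{Z_\beta},\qquad 50\le\beta\le201 .$$

These densities lie in $\mathcal F$ if $L_0$ is large enough. Put $\bar Y=2Y/p\in[0,1]$. The eigenvalue bound gives

$$\bar Y\le\Big(\frac1p\sum_ig(x_i)\Big)^2+\frac1{20}.$$

If $\bar Y\ge0.3$, at least $p/2$ coordinates must therefore lie in the support of $g$. So the set $\{\bar Y\ge0.3\}$ has volume at most $4^pq^{p/2}$. Also,

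$$Z_\beta\ge\max\{1,q^pe^{\beta p/2}\}\ge q^{p/2}e^{\beta p/4}.$$

It follows that

$$P_\beta(0.3\le\bar Y\le0.4)\le4^pe^{-\beta p/20}\le e^{-p},$$

$$P_{50}(\bar Y\ge0.3)\le4^pe^{-28p}e^{25p}\le e^{-p},\qquad P_{200}(\bar Y\le0.4)\le e^{40p}e^{-44p}\le e^{-p}.$$

By continuity, some $\beta_0\in[50,200]$ satisfies $P_{\beta_0}(\bar Y<0.3)=1/2$. Then $P_{\beta_0}(\bar Y>0.4)\ge1/3$. For $\beta_0\le\beta\le\beta_0+1/p$, we have $f_\beta/f_{\beta_0}\ge e^{-1/2}$. Both events thus keep a probability bounded away from zero, and

$$cp^2\le\operatorname{Var}_\beta Y\le p^2/16 .$$

Take $\beta_1=\beta_0+1/(p\sqrt n)$. The Kullback–Leibler divergence between the sample laws at $\beta_0$ and $\beta_1$ is at most

$$\frac n2\,(\beta_1-\beta_0)^2\,\frac{p^2}{16}=\frac1{32}.$$

Since $\frac d{d\beta}H(f_\beta)=-\beta\operatorname{Var}_\beta Y$, the two entropies differ by at least $cp/\sqrt n$. Le Cam's bound completes the proof. ∎

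## 7 Conclusions

For smooth Gibbs densities with a known, full interaction pattern of bounded degree, we found the minimax rate for Kaniadakis and Rényi entropy jointly in the sample size and the number of angles. The result covers every smoothness $s>0$ and every fixed bound on the interaction strength. Shannon entropy has the same rate when the heat capacity is $O(p)$. At a first-order phase transition it can require quadratically many observations, even where each fixed Kaniadakis entropy requires only linearly many.

These results concern the number of independent observations. The estimator involves a $p$-dimensional integral, and we make no claim about its computational cost. Unknown interaction patterns with growing $p$, adaptation to $s$, and errors larger than a constant are not treated here.

## References

[1] Berrett, T. B., Samworth, R. J., Yuan, M. (2019). *Efficient multivariate entropy estimation via k-nearest neighbour distances.* Annals of Statistics, 47, 288–318.

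[2] Besag, J. (1974). *Spatial interaction and the statistical analysis of lattice systems.* Journal of the Royal Statistical Society, Series B, 36, 192–236.

[3] Bickel, P. J., Ritov, Y. (1988). *Estimating integrated squared density derivatives: sharp best order of convergence estimates.* Sankhyā, Series A, 50, 381–393.

[4] Birgé, L., Massart, P. (1995). *Estimation of integral functionals of a density.* Annals of Statistics, 23, 11–29.

[5] Cadirci, M. S., Zografos, K. (2026). *Entropy-based goodness-of-fit tests for generalized κ-Gaussian distributions.* arXiv:2610.06873.

[6] Dănilă-Cernat, I. (2022). *Nearest neighbor estimates of Kaniadakis entropy.* Analele Ştiinţifice ale Universităţii Ovidius Constanţa, 30(1), 171–189.

[7] Dobrushin, R. L. (1996). *Estimates of semi-invariants for the Ising model at low temperatures.* American Mathematical Society Translations, Series 2, 177, 59–81.

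[8] van Enter, A. C. D., Shlosman, S. B. (2002). *First-order transitions for n-vector models in two and more dimensions: rigorous proof.* Physical Review Letters, 89, 285702.

[9] Friedman, J. (2008). *A proof of Alon's second eigenvalue conjecture and related problems.* Memoirs of the American Mathematical Society, 195(910).

[10] Gruber, C., Kunz, H. (1971). *General properties of polymer systems.* Communications in Mathematical Physics, 22, 133–161.

[11] Han, Y., Jiao, J., Weissman, T., Wu, Y. (2020). *Optimal rates of entropy estimation over Lipschitz balls.* Annals of Statistics, 48, 3228–3250.

[12] Hnizdo, V., Tan, J., Killian, B. J., Gilson, M. K. (2008). *Efficient calculation of configurational entropy from molecular simulations by combining the mutual-information expansion and nearest-neighbor methods.* Journal of Computational Chemistry, 29, 1605–1614.

[13] Ingster, Yu. I., Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

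[14] Kerkyacharian, G., Picard, D. (1996). *Estimating nonquadratic functionals of a density using Haar wavelets.* Annals of Statistics, 24, 485–507.

[15] Kozachenko, L. F., Leonenko, N. N. (1987). *Sample estimate of the entropy of a random vector.* Problems of Information Transmission, 23, 95–101.

[16] Leonenko, N., Pronzato, L., Savani, V. (2008). *A class of Rényi information estimators for multidimensional densities.* Annals of Statistics, 36, 2153–2182.

[17] Liu, H., Wasserman, L., Lafferty, J. (2012). *Exponential concentration for mutual information estimation with application to forests.* Advances in Neural Information Processing Systems, 25.

[18] Penrose, M. D., Yukich, J. E. (2009). *Laws of large numbers and nearest neighbor distances.* arXiv:0911.0331.

[19] Singh, H., Misra, N., Hnizdo, V., Fedorowicz, A., Demchuk, E. (2003). *Nearest neighbor estimates of entropy.* American Journal of Mathematical and Management Sciences, 23, 301–321.

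[20] Stone, C. J. (1994). *The use of polynomial splines and their tensor products in multivariate function estimation.* Annals of Statistics, 22, 118–171.

[21] Vandermeulen, R. A., Tai, W. M., Aragam, B. (2024). *Dimension-independent rates for structured neural density estimation.* arXiv:2411.15095.
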